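# A One-Flip Proof of False-Selection-Rate Control for Knockoffs-SPR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs-SPR, due to Wang, Fu and Sun, selects clean samples from a noisy training set by comparing each label with a permuted one. Its main theorem bounds the False-Selection-Rate (FSR) by any prescribed level. We prove this theorem, with the same thresholds and constants, by one double count: after the sign of a selected sample is reversed, the threshold can be recovered without knowing which sample was changed. The argument needs no martingale, coupling or family of leave-one-out thresholds. The original proof assumes that two wrong labels compete fairly when the scores are held fixed. We state this assumption explicitly and show that the theorem is false without it. For symmetric label noise, a small change to the statistic removes the need for it.

## 1 Introduction

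One way to learn from noisy labels is to train only on samples that appear to be clean. Wang, Fu and Sun [1] measure the quality of such a selection by the FSR, the expected fraction of selected samples that are noisy. Their main result [1, Theorem 2] is that Knockoffs-SPR keeps the FSR below a given level $q$. The difficulty is that the selection threshold is computed from the same random signs that it filters. This raises a question: *what is the shortest way to account for that dependence?*

**Preliminary.** Two approaches are standard. The first, followed in [1], is the martingale method of Barber and Candès [2], [3]. It combines a reverse supermartingale, optional stopping, a binomial calculation, and a coupling for signs with unequal probabilities. The second, and the simplest we know, is the leave-one-out method of Barber, Candès and Samworth [5]. It gives every sample its own threshold and needs a separate lemma to show that the relevant thresholds agree.

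**One flip.** We keep from [5] the idea of changing a single sign, but use only one auxiliary threshold. The filter stops at the last place where

$$\frac{1+\#\text{positives}}{\#\text{negatives}}$$

is small. Once a selected negative is made positive, the same number reads

$$\frac{\#\text{positives}}{\#\text{negatives}+1}.$$

The second expression does not refer to the flipped sample. The FSR bound then follows by reindexing a finite sum.

**Scope.** The statement of [1, Theorem 2] mentions only the regression model. Its proof also assumes that a wrong label and a wrong permuted label each have the larger score with probability $1/2$, and it uses this with the original scores held fixed. We call this condition (C), and we prove the theorem under it. We do not claim the theorem from the regression model alone, because that reading is false (Proposition 2).

**Contributions.**

- **Methodologically**, we reduce the proof of FSR control to one flip and one sum, citing no outside result.
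- **Theoretically**, we show that (C) cannot be dropped, or replaced by fairness on average over the scores.
- **Algorithmically**, we give a variant of the statistic that controls the FSR under symmetric noise without (C).

**Logistics.**

- Section 2 recalls the model and the procedure.
- Section 3 explains the flip and states the theorem. Its complete proof is Appendix A.
- Section 4 examines condition (C), with proofs in Appendix B.
- Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2 Clean Sample Selection

### 2.1 Problem Setup

There are $c\ge2$ classes. Sample $j$ has a fixed feature vector $\mathbf x_j$ and an observed label $\mathbf y_j$. A permuted label $\tilde{\mathbf y}_j$ is drawn uniformly from the other $c-1$ classes. Different samples are independent. The analysis in [1] uses the mean-shift model

$$
\mathbf y_j=\mathbf x_j^\top\boldsymbol\beta^*+\boldsymbol\gamma_j^*+\boldsymbol\varepsilon_j,
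\qquad
\tilde{\mathbf y}_j=\mathbf x_j^\top\boldsymbol\beta^*+\tilde{\boldsymbol\gamma}_j^*+\tilde{\boldsymbol\varepsilon}_j. \tag{1}
$$

The errors are $\mathcal N(0,\sigma^2\mathbf I_c)$, independent of each other and of the shifts. A label is clean when its shift is zero, so the noisy set is $\mathcal S=\{j:\boldsymbol\gamma_j^*\ne0\}$. For $j\in\mathcal S$, the permuted label is clean with probability $1/(c-1)$. For a selected set $\hat{\mathcal C}$,

$$
\mathrm{FSR}=\mathbb E\,\frac{|\hat{\mathcal C}\cap\mathcal S|}{|\hat{\mathcal C}|\vee1}.
$$

**Notation.** For a real vector $\mathbf w$, let

$$
n^+_{\mathbf w}(t)=\#\{j:0<w_j\le t\},\qquad n^-_{\mathbf w}(t)=\#\{j:-t\le w_j<0\}.
$$

Let $\mathbf w^j$ be $\mathbf w$ with the sign of entry $j$ reversed. Thresholds $t$ range over the nonzero magnitudes $|w_j|$, which a flip does not change. We set $\max\emptyset=0$ and write $\mathbf e_a$ for the one-hot vector of class $a$.

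### 2.2 Knockoffs-SPR

The samples are split, without using the labels, into subsets $\mathcal D_1$ and $\mathcal D_2$. We treat the split as fixed. Each $\mathcal D_i$ is processed in three steps.

**Step i): Estimation.** Compute $\hat{\boldsymbol\beta}$ from the other subset. In [1], this is least squares on the half of that subset retained by a preliminary penalized regression. Any other estimator is also allowed here.

**Step ii): Scores.** Let $Z_j$ be the supremum of those $\lambda$ for which

$$\tfrac12\|\mathbf y_j-\mathbf x_j^\top\hat{\boldsymbol\beta}-\boldsymbol\gamma\|_2^2+\lambda\|\boldsymbol\gamma\|_2$$

has a nonzero minimizer $\boldsymbol\gamma$. By soft thresholding, $Z_j=\|\mathbf y_j-\mathbf x_j^\top\hat{\boldsymbol\beta}\|_2$. Define $\tilde Z_j$ in the same way from $\tilde{\mathbf y}_j$, and put

$$
W_j=Z_j\cdot\mathrm{sign}(Z_j-\tilde Z_j). \tag{2}
$$

**Step iii): Filter.** The filter at level $\alpha$ is

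$$
T(\mathbf w)=\max\left\{t:\frac{1+n^+_{\mathbf w}(t)}{n^-_{\mathbf w}(t)\vee1}\le\alpha\right\},
\qquad
\mathcal C(\mathbf w)=\{j:-T(\mathbf w)\le w_j<0\}. \tag{3}
$$

Applying it to $(W_j)_{j\in\mathcal D_i}$ at a level $\alpha_i$ gives a set $\mathcal C_i$. The output is $\hat{\mathcal C}=\mathcal C_1\cup\mathcal C_2$.

## 3 Controlled Clean Sample Selection

### 3.1 Statistical Analysis of the Filter

**Fixed magnitudes.** The proof in [1] fixes the magnitudes and lets the permuted labels decide the signs. Accordingly, let $\mathbb P_i$ denote probability conditional on the other subset, the noisy set, and the scores $(Z_j)_{j\in\mathcal D_i}$. Under $\mathbb P_i$, each $W_j$ takes values in $\{-Z_j,0,Z_j\}$. These variables are independent, because the samples of $\mathcal D_i$ are independent and each is conditioned separately.

**Fair comparison.** The remaining assumption in that proof is the equality case of

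$$
\mathbb P_i(W_j>0\mid\tilde{\boldsymbol\gamma}_j^*\ne0)\ge\tfrac12
\qquad\text{for } j\in\mathcal S\cap\mathcal D_i,\ i=1,2. \tag{C}
$$

For $c=2$, a wrong label is always permuted to the true one, and (C) imposes nothing.

**Recovering the threshold.** Take $\alpha=1/2$ and magnitudes $1,\dots,7$.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| original signs | − | − | + | − | − | + | + |
| $(1+n^+)/n^-$ | 1/1 | 1/2 | 2/2 | 2/3 | **2/4** | 3/4 | 4/4 |
| sample 4 flipped | − | − | + | + | − | + | + |
| $n^+/(n^-+1)$ | 0/2 | 0/3 | 1/3 | 2/3 | **2/4** | 3/4 | 4/4 |

The two rows of ratios agree from the flipped sample onward, so both give the threshold $5$. Before the flip, sample 4 is one of four selected negatives. Afterwards, it is one of two positives within the threshold. Its weight $1/4$ in the FSR is therefore $\alpha$ times its share $1/2$ of those positives. The proof rests on the fact that such shares add up to one.

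### 3.2 FSR Control

**Theorem 1 (FSR control; Theorem 2 of [1]).** *Assume model (1) and condition (C). Let $0<q\le1$ and*

$$
\kappa_i=\min_{j\in\mathcal S\cap\mathcal D_i}\mathbb P_i(W_j>0\mid\tilde{\boldsymbol\gamma}_j^*=0).
$$

*Then $\kappa_i\in(0,1)$, and Knockoffs-SPR has $\mathrm{FSR}\le q$ at the levels*

$$
\alpha_i=\frac{c-2+2\kappa_i}{2(c-2\kappa_i)}\,q .
$$

*For $c>2$, the same bound holds at the levels $\alpha_i=\frac{c-2}{2c}\,q$.*

If $\mathcal D_i$ has no noisy sample, any $\kappa_i\in(0,1)$ may be used. Appendix A contains the proof. The Gaussian law and the choice of row-wise penalty enter only in checking that $\kappa_i\in(0,1)$. Condition (C) enters only through the bound (8) below, which is also the input to the martingale lemma of [1].

## 4 The Fair Comparison Condition

### 4.1 Failure without the Condition

Without (C), a wrong label with a small score can beat its permuted copy most of the time. The filter examines exactly these small scores.

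**Proposition 2.** *Let $c\ge3$, fix $\alpha_1=\alpha_2=\alpha>0$, and let every feature be the scalar $1$. Give each subset $2m$ samples. Let $\hat{\boldsymbol\beta}$ be the mean of $m$ labels of the other subset, chosen using only that subset's observed labels. Let $m\to\infty$ through integers not divisible by $c$.*

*(a) In model (1), let $\boldsymbol\beta^*=\mathbf e_1$ and let every true class be $1$, so that a label of class $a$ has shift $\mathbf e_a-\mathbf e_1$. If each sample receives a uniformly random wrong class, then $\mathrm{FSR}\to1$.*

*(b) Let the labels be exactly one-hot, with independent uniform true classes. If each label moves to a uniformly random wrong class with probability $\eta\in(0,1)$, then $\mathrm{FSR}\to\eta$.*

In both examples, $Z_j$ and $\tilde Z_j$ are exchangeable given that both labels are wrong. Fairness therefore holds on average over the scores, and it does not suffice.

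Raising a level can only enlarge the selected set. Hence (a) refutes both forms of Theorem 1 without (C), for every $q<1$. Part (b) shows that a clean majority does not restore the bound.

### 4.2 A Variant for Symmetric Noise

The asymmetry disappears if the magnitude is unchanged when the two labels are exchanged. Define

$$
W_j^\circ=\min(Z_j,\tilde Z_j)\cdot\mathrm{sign}(Z_j-\tilde Z_j). \tag{4}
$$

This agrees with (2) whenever $W_j<0$, so only the positive statistics change.

**Theorem 3.** *Let $c\ge2$, and fix the features and true classes. Suppose the labels are one-hot and independently corrupted, with label $j$ moving to a uniformly random wrong class with probability $\eta_j\le(c-1)/c$. With statistic (4) and levels $\alpha_1=\alpha_2=q/2$, we have $\mathrm{FSR}\le q$ for every estimator in Step i).*

Like [1, Theorem 2], these results concern a fixed $q$ and uniformly permuted labels. They do not cover the most-confident permutation or the search over $q$ used in the experiments of [1].

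## 5 Related Work

### 5.1 Martingale Proofs

The filter (3) is the knockoff+ rule of [2], with the order of magnitudes and the roles of the signs reversed. The proof in [1] uses a stopping-time lemma from [3], and follows [4] for the coupling. The recent survey [8] also presents the martingale proof. The remark in Appendix A shows that the flip recovers the stopping-time lemma in full.

### 5.2 Leave-One-Out Proofs

The closest earlier argument is that of Barber, Candès and Samworth [5, Appendix A.1]. For a fixed set $\mathcal S$, the inequality in our Lemma 4 follows from their work, and Zhang [6, Lemma 1] states it in terms of sign odds. We claim only a shorter proof of it. Their argument has four parts:

- **i)** pass to a ratio of null counts;
- **ii)** introduce a threshold $T_j$ for each sample;
- **iii)** exchange the two signs of that sample;
- **iv)** prove that $T_j=T_k$ for the relevant pairs [5, Lemma 6], so that the resulting fractions share a denominator.

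We retain iii). The explicit threshold (6) replaces the other three parts, because it supplies a common denominator from the start.

Soloff [7] combines a sign flip with a telescoping potential to treat a different filter and error rate. Deng and Fu [9] report three proofs for competition procedures in a supplement that we have not seen, so our comparison does not extend to those.

### 5.3 Competition Statistics

Statistic (4) adapts the signed maximum of [2], and the winning score of target–decoy competition [10], to scores where smaller is better. The exchange argument for Theorem 3 is the usual one for such statistics. Zhang [6] shows that marginally fair signs can fail through dependence between samples. In Proposition 2, the failure comes from dependence between a sample's sign and its own magnitude.

## 6 Conclusion

FSR control for Knockoffs-SPR follows from one observation: the $+1$ in the filter counts a selected sample whose sign has been reversed. This gives the original constants under the assumption used in the original proof. That assumption cannot be omitted for statistic (2), while statistic (4) does without it under symmetric noise.

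## Appendix A: The FSR Control Theorem

**Lemma 4.** *Let $\mathbf W$ be a random vector with finitely many values, let $\mathcal S$ be a possibly random set of indices, and let $\Gamma\ge0$. Suppose that*

$$
\mathbb P(\mathbf W=\mathbf w,\ j\in\mathcal S)\le\Gamma\,\mathbb P(\mathbf W=\mathbf w^j)\qquad\text{whenever }w_j<0. \tag{5}
$$

*Then the filter (3) at level $\alpha$ has $\mathrm{FSR}\le\alpha\Gamma$.*

*Proof.* Move the $+1$ in (3) to the denominator, and collect the positives:

$$
T'(\mathbf v)=\max\left\{t:\frac{n^+_{\mathbf v}(t)}{n^-_{\mathbf v}(t)+1}\le\alpha\right\},
\qquad
\mathcal A(\mathbf v)=\{j:0<v_j\le T'(\mathbf v)\}. \tag{6}
$$

Let $j\in\mathcal C(\mathbf w)$ and $\mathbf v=\mathbf w^j$. For every $t\ge T(\mathbf w)$, the flip moves one unit from $n^-(t)$ to $n^+(t)$. The ratio in (6) for $\mathbf v$ then equals the ratio in (3) for $\mathbf w$. Hence $T'(\mathbf v)=T(\mathbf w)$, and

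$$
j\in\mathcal A(\mathbf v),\qquad |\mathcal A(\mathbf v)|=1+n^+_{\mathbf w}(T(\mathbf w))\le\alpha\,|\mathcal C(\mathbf w)|. \tag{7}
$$

The map $(\mathbf w,j)\mapsto(\mathbf w^j,j)$ is injective, so (5) and (7) give

$$
\mathrm{FSR}
=\sum_{\mathbf w}\sum_{j\in\mathcal C(\mathbf w)}\frac{\mathbb P(\mathbf W=\mathbf w,\ j\in\mathcal S)}{|\mathcal C(\mathbf w)|}
\le\alpha\Gamma\sum_{\mathbf v}\sum_{j\in\mathcal A(\mathbf v)}\frac{\mathbb P(\mathbf W=\mathbf v)}{|\mathcal A(\mathbf v)|}
\le\alpha\Gamma. \qquad\blacksquare
$$

### A.1 Proof of Theorem 1

Work under $\mathbb P_i$, and let $j\in\mathcal S\cap\mathcal D_i$. Given $\tilde{\boldsymbol\gamma}_j^*=0$, the score $\tilde Z_j$ is the norm of a nondegenerate Gaussian vector. It falls on either side of the fixed, almost surely positive number $Z_j$ with positive probability. Thus $\kappa_i\in(0,1)$.

Splitting on whether the permuted label is clean, and using (C),

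$$
\mathbb P_i(W_j>0)\ge\frac{c-2}{c-1}\cdot\frac12+\frac{\kappa_i}{c-1}=:\rho_i. \tag{8}
$$

The entries of $\mathbf W$ are independent, with $W_j\in\{-Z_j,0,Z_j\}$. Therefore (5) holds with

$$
\Gamma_i=\frac{1-\rho_i}{\rho_i}=\frac{c-2\kappa_i}{c-2+2\kappa_i}.
$$

For $c>2$ we have $\Gamma_i\le c/(c-2)$, so either choice of levels gives $\alpha_i\Gamma_i\le q/2$. Apply Lemma 4 to each subset and average over the conditioning:

$$
\mathrm{FSR}\le\sum_{i=1}^2\mathbb E\,\frac{|\mathcal C_i\cap\mathcal S|}{|\mathcal C_i|\vee1}\le\frac q2+\frac q2=q. \qquad\blacksquare
$$

*Remark (not needed above).* The same count proves the stopping-time lemma used in [1]. Let $B_1,\dots,B_n$ be independent Bernoulli variables with means at least $\rho>0$ and partial sums $S_k$. Let $J$ be a reverse stopping time, so that $\{J=k\}=\{(S_k,B_{k+1},\dots,B_n)\in E_k\}$ for some sets $E_k$.

Let $J'$ be the largest $k$ with $(S_k-1,B_{k+1},\dots,B_n)\in E_k$, and put $\mathcal A=\{j\le J':B_j=1\}$. Changing a zero at $j\le J$ to a one makes the new $J'$ equal to the old $J$. It also puts $j$ in $\mathcal A$ and makes $|\mathcal A|$ equal to the old $1+S_J$. Summing as in Lemma 4 gives $\mathbb E\frac{J-S_J}{1+S_J}\le\frac{1-\rho}{\rho}$, that is, $\mathbb E\frac{1+J}{1+S_J}\le\frac1\rho$.

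## Appendix B: Results on Fair Comparison

### B.1 Proof of Proposition 2

Put $k=\lceil1/\alpha\rceil$. The selection is nonempty if, on $\mathcal D_2$, some $t$ has $n^+(t)=0$ and $n^-(t)\ge k$. We show that this has probability tending to one in both examples.

**(a)** Every sample is noisy, so $\mathrm{FSR}=\mathbb P(\hat{\mathcal C}\ne\emptyset)$. The estimate is bounded in probability, since $\mathbb E\|\hat{\boldsymbol\beta}\|_2\le2\,\mathbb E\|\mathbf y_1\|_2$. The labels in $\mathcal D_2$ are independent of it and are i.i.d. with a continuous positive density. Hence the $k$-th smallest score $Z_{(k)}$ tends to $0$ in probability.

Given the observed data, $\tilde{\mathbf y}_j$ has density at most $(2\pi\sigma^2)^{-c/2}$. The conditional probability that $\tilde Z_j\le Z_j$ is thus at most $KZ_j^c$, where $K$ depends only on $c$ and $\sigma$. So the $k$ smallest scores all receive negative signs, except with probability at most

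$$\mathbb E\min\{1,\,kKZ_{(k)}^c\}\to0.$$

The scores are almost surely distinct, so $t=Z_{(k)}$ works.

**(b)** For each class $a$, we have $\mathbb P(\mathbf y_j=\mathbf e_a)=1/c$ and $\mathbb P(\mathbf y_j=\mathbf e_a,\ j\in\mathcal S)=\eta/c$. The noisy set is therefore independent of the observed and permuted labels, which gives $\mathrm{FSR}=\eta\,\mathbb P(\hat{\mathcal C}\ne\emptyset)$.

Class $a$ has squared score $1-2\hat\beta_a+\|\hat{\boldsymbol\beta}\|_2^2$. These $c$ values are not all equal, because $c$ does not divide $m$. Since $c\ge3$, with probability tending to one no class occurs $m$ or more times in $\mathcal D_1$. In that case $\hat{\boldsymbol\beta}$ is not one-hot, and the smallest class score $z$ is positive.

No $W_j$ lies in $(0,z]$, since $W_j>0$ requires $Z_j>\tilde Z_j\ge z$. Given $\mathcal D_1$, each $j\in\mathcal D_2$ independently has $W_j=-z$ with probability at least $1/(c(c-1))$. With probability tending to one, at least $k$ samples do, and $t=z$ works. $\blacksquare$

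### B.2 Proof of Theorem 3

Condition on the subset other than $\mathcal D_i$. Then $(W_j^\circ)_{j\in\mathcal D_i}$ takes finitely many values. Write $\pi_j(a)=\mathbb P(\mathbf y_j=\mathbf e_a)$. For $a\ne b$, the pair $(\mathbf y_j,\tilde{\mathbf y}_j)=(\mathbf e_a,\mathbf e_b)$ has probability $\pi_j(a)/(c-1)$. If $a$ is a wrong class, then $\pi_j(a)\le\pi_j(b)$, because $\eta_j\le(c-1)/c$.

Exchanging the two labels of a noisy sample $j$ is therefore an injection on outcomes that does not decrease probability. It reverses $W_j^\circ$ and leaves the other entries unchanged. So (5) holds with $\Gamma=1$. Lemma 4 bounds the FSR of each subset by $q/2$, and the two bounds add as in A.1. $\blacksquare$
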